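\documentclass[10pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ale}{\mathrel{\dot{\le}}}

\begin{document}
\title{The Cost of Joint First- and Second-Moment Constraints in Multi-LED Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the single-LED Gaussian intensity channel, Ma and Wigger found that one moment constraint alone determines the asymptotic capacity: always at low signal-to-noise ratio (SNR), and for most parameters at high SNR. This paper determines how far that conclusion extends to $n$ peak-limited LEDs with sum constraints on their first and second moments. As $n\to\infty$, the largest possible ratio of the smaller single-constraint capacity to the capacity under both constraints is $(1+o(1))(4n/9)^{1/3}$. With one photodetector it is $(1+o(1))(n/16)^{1/3}$. The first ratio is attained at low rates by parallel links with weak crosstalk, although for this channel one constraint suffices in each SNR limit. In the low-SNR limit the worst ratio is $(1+o(1))\log n/(2\log\log n)$. In the high-SNR limit the worst additive loss for channels of rank $d$ is $\frac d4\log\frac nd+O(d)$ nats.
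\end{abstract}

\section{Introduction}

A visible light transmitter has two power budgets. Optical power limits the first moment of its nonnegative input, and electrical power limits the second moment. Ma and Wigger \cite{MW} studied a single peak-limited LED under both budgets. They showed that one of the two can always be discarded in the low-SNR limit, and that the same is true in the high-SNR limit outside a narrow region of parameters. This suggests approximating the capacity by the smaller of the two single-constraint capacities. Luminaires contain many LEDs and operate at finite SNR, so one would like to know how far the approximation remains valid.

Without a second-moment constraint, asymptotic capacities are known for one LED \cite{LMW,Li} and for several LEDs \cite{MWW,LMWW,Chen,Yang}. The closest work with both constraints and several LEDs is by Ma, Moser, Wang, and Wigger \cite{MMWW}. For one photodetector, they describe the minimum-energy inputs and all attainable distributions of the noiseless output. For radio channels, Loyka \cite{Loyka} compares joint total and per-antenna power constraints with each constraint alone. To our knowledge, the worst-case loss caused by combining the two moment constraints has not been determined.

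In this work we construct channels for which this loss is large, and we prove matching bounds for all nonnegative channel matrices. The moment constraints are sums over $n$ LEDs. Our main result is that combining them can divide the capacity by $(1+o(1))(4n/9)^{1/3}$, and by no more, as $n\to\infty$. The extremal example consists of $n$ copies of the channel of \cite{MW} with crosstalk gains of order $n^{-5/6}$. Only its second-moment constraint matters in the low-SNR limit, and only its first-moment constraint matters in the high-SNR limit. Its loss therefore cannot be detected from the two limits. We also find the sharp asymptotic constant for one photodetector, and the leading term of the worst loss in each SNR limit.

\section{Channel Model}

Consider $n$ LEDs and $m$ photodetectors, with output
\begin{equation}
\vv Y=\HH\vv X+\vv Z.
\end{equation}
Here $\HH$ is a nonzero $m\times n$ matrix with nonnegative entries, and $\vv Z$ is a standard Gaussian vector independent of $\vv X$. For parameters $A,\alpha_1,\alpha_2>0$, the constraints are those of \cite{MMWW}:
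\begin{align}
\vv X&\in[0,A]^n,\label{eq:peak}\\
\E\|\vv X\|_1&\le a:=\alpha_1A,\label{eq:first}\\
\E\|\vv X\|_2^2&\le b:=\alpha_2A^2.\label{eq:second}
\end{align}
For $m=n=1$ this is the channel of \cite{MW}.

Write $\II(\vv X):=I(\vv X;\HH\vv X+\vv Z)$. The capacity $C$ is the supremum of $\II(\vv X)$ under \eqref{eq:peak}--\eqref{eq:second}. Let $C_1$ be the supremum under \eqref{eq:peak} and \eqref{eq:first} only, and $C_2$ the supremum under \eqref{eq:peak} and \eqref{eq:second} only. We compare $C$ with
\begin{equation}
M:=\min\{C_1,C_2\}.
\end{equation}
Clearly $0<C\le M<\infty$. As in \cite{MW}, the two SNR limits are $A\to\infty$ and $A\downarrow0$ with $\HH,\alpha_1,\alpha_2$ fixed.

A normalized input $\vv T=\vv X/A\in[0,1]^n$ is called \emph{feasible} if $\E\|\vv T\|_1\le\alpha_1$ and $\E\|\vv T\|_2^2\le\alpha_2$. Logarithms are natural, and $\Var(\vv U):=\E\|\vv U-\E\vv U\|_2^2$. We often use the Gaussian maximum-entropy bound
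\begin{equation}\label{eq:gauss}
\II(\vv X)\le\tfrac12\Var(\HH\vv X)\le\tfrac12\E\|\HH\vv X\|_2^2.
\end{equation}

\section{The Asymptotic High-SNR Loss}

At high SNR the three capacities have the same pre-log, so we measure the loss additively.

\begin{theorem}\label{thm:high}
Let $1\le d\le n$. For every $\HH$ of rank $d$ and all $\alpha_1,\alpha_2>0$,
\begin{equation}
\lim_{A\to\infty}(M-C)\le\frac d4\log\frac nd+d.
\end{equation}
There are a nonnegative $d\times n$ matrix of rank $d$ and parameters $\alpha_1,\alpha_2>0$ for which
\begin{equation}
\lim_{A\to\infty}(M-C)\ge\frac d4\log\frac nd-\frac{4d}3.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:high}.

\section{The Asymptotic Low-SNR Loss}

Let $V$ be the maximum of $\Var(\HH\vv T)$ over feasible $\vv T$. Define $V_1$ and $V_2$ in the same way, keeping only the first or only the second moment constraint.

\begin{proposition}\label{prop:low}
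As $A\downarrow0$, the ratios $C/A^2$, $C_1/A^2$, $C_2/A^2$ tend to $V/2$, $V_1/2$, $V_2/2$, respectively.
\end{proposition}
\begin{IEEEproof}
This is the standard argument of \cite{LMWW,MW}. The converse is \eqref{eq:gauss}. Achievability follows from the expansion $I(\vv U;A\vv U+\vv Z)=\frac12A^2\Var(\vv U)+o(A^2)$, which holds for every fixed bounded $\vv U$ \cite{PV}.
\end{IEEEproof}

We compare the three variances by splitting an input into amplitude levels. This device, and the profile $k^{-1/2}$ used below, are familiar from comparisons of singular values with discrepancy \cite{BN,BL}.

\begin{lemma}\label{lem:layers}
Let $r:=\alpha_1/\alpha_2$. Then $V_1\le\max\{1,r\}V$. If $r\ge2$ and $n\ge2$, then also
\begin{equation}\label{eq:layers}
\sqrt{\frac{V_2}{V}}\le1+\sqrt{J\,\frac{r^2-1}{r^2-2}},\qquad J:=1+\left\lceil\frac{\log n}{2\log r}\right\rceil.
\end{equation}
\end{lemma}
\begin{IEEEproof}
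If $\E\|\vv T\|_1\le\alpha_1$, then $\E\|\vv T\|_2^2\le r\alpha_2$. Sending $\vv T$ with probability $\min\{1,1/r\}$ and $\vv 0$ otherwise is therefore feasible. Variance is concave in the distribution, which gives the first claim.

Now let $\E\|\vv T\|_2^2\le\alpha_2$. Write $\vv T=\vv T'+\vv T''$, where $\vv T'$ keeps the entries larger than $1/r$. Since $\|\vv T'\|_1\le r\|\vv T'\|_2^2$, the input $\vv T'$ is feasible and $\Var(\HH\vv T')\le V$.

We build another feasible input $\vv W$ from $\vv T''$. If $\vv T''=\vv 0$, set $\vv W=\vv 0$. Otherwise put $t_j:=r^{1-j}\|\vv T''\|_\infty\le r^{-j}$ and write $\vv T''=\sum_{j=1}^J\vv U_j$. For $j<J$ the vector $\vv U_j$ keeps the entries in $(t_{j+1},t_j]$, and $\vv U_J$ keeps those in $[0,t_J]$. Given $\vv T$, let $\vv W=\vv U_j/t_j$ with probability $t_j^2$, for $j=1,\dots,J$, and let $\vv W=\vv 0$ otherwise. Then $\vv W\in[0,1]^n$ and
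\begin{equation}
\Pr[\vv W\ne\vv 0]\le\frac1{r^2-1},\qquad \E\|\vv W\|_2^2=\E\|\vv T''\|_2^2,\qquad \E\|\vv W\|_1=\E\sum_jt_j\|\vv U_j\|_1.
\end{equation}
In the last sum, an entry $y$ of a level $j<J$ contributes $t_jy\le ry^2$. A largest entry contributes only $t_1^2$, and all of level $J$ contributes at most $nt_J^2\le t_1^2$. These two contributions total at most $rt_1^2$. Hence $\E\|\vv W\|_1\le r\E\|\vv T''\|_2^2\le\alpha_1$, and $\vv W$ is feasible.

By the Cauchy--Schwarz inequality, $\|\E\HH\vv W\|_2^2\le\Pr[\vv W\ne\vv 0]\,\E\|\HH\vv W\|_2^2$. A second application gives
\begin{equation}
\E\|\HH\vv T''\|_2^2\le J\,\E\sum_j\|\HH\vv U_j\|_2^2=J\,\E\|\HH\vv W\|_2^2\le J\,\frac{r^2-1}{r^2-2}\,V.
\end{equation}
The triangle inequality for $\sqrt{\Var(\cdot)}$ now yields \eqref{eq:layers}.
\end{IEEEproof}

\begin{theorem}\label{thm:low}
As $n\to\infty$,
\begin{equation}
\sup_{m,\HH,\alpha_1,\alpha_2}\ \lim_{A\downarrow0}\frac MC=(1+o(1))\frac{\log n}{2\log\log n}.
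\end{equation}
The same holds if the supremum is restricted to $m=1$.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:low} the limit equals $\min\{V_1,V_2\}/V$. Put $\ell:=\log n/(2\log\log n)$ and apply Lemma~\ref{lem:layers}. If $r\le\ell$, then $V_1/V\le\ell$. If $r>\ell$, then $J\le2+\log n/(2\log\ell)=(1+o(1))\ell$, so $V_2/V\le(1+o(1))\ell$. This proves the upper bound.

For the lower bound take $\HH=\vv g^{\mathsf T}$ with $g_k=k^{-1/2}$, and let $r=\log n$, $\alpha_2=1/n$, $\alpha_1=r/n$. Switching on the first LED with probability $\alpha_1$ gives $V_1\ge\alpha_1(1-\alpha_1)$. Sending $\vv g$ with probability $\alpha_2/\|\vv g\|_2^2$ and $\vv 0$ otherwise gives $V_2\ge(1-\alpha_2)\alpha_2\|\vv g\|_2^2$. Both bounds are at least $(1-o(1))\alpha_2\log n$.

To bound $V$, fix a nonzero $\vv t\in[0,1]^n$, and put $s:=\|\vv t\|_2^2$ and $u:=\|\vv t\|_1/s\ge1$. Split $\sum_kg_kt_k$ into the ranges $k\le s$, $s<k\le u^2s$, and $k>u^2s$. Use $t_k\le1$ in the first range, the Cauchy--Schwarz inequality in the second, and $g_k\le1/(u\sqrt s)$ in the third:
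\begin{equation}
\vv g^{\mathsf T}\vv t\le2\sqrt s+\sqrt{s(1+2\log u)}+\sqrt s.
\end{equation}
The function $\psi(u):=(3+\sqrt{1+2\log u})^2$ is concave on $[1,\infty)$ and satisfies $0\le\psi'(u)\le8/u$. Thus $\psi(u)\le\psi(r)+8u/r$, and
\begin{equation}
(\vv g^{\mathsf T}\vv t)^2\le\psi(r)\|\vv t\|_2^2+\frac8r\|\vv t\|_1.
\end{equation}
Taking expectations gives $V\le(\psi(r)+8)\alpha_2=(2+o(1))\alpha_2\log\log n$.
\end{IEEEproof}

\section{The Loss at Arbitrary SNR}

Let $\rho_n$ be the supremum of $M/C$ over all $m$, $\HH$, $A$, $\alpha_1$, and $\alpha_2$. Let $\rho_n^{(1)}$ be the same supremum restricted to $m=1$.

\begin{theorem}\label{thm:main}
The worst-case ratios behave as follows.
\begin{enumerate}
\item As $n\to\infty$,
\begin{equation}
\rho_n=(1+o(1))\left(\frac{4n}9\right)^{1/3}.
\end{equation}
\item For every $n\ge2$ we have $\rho_n^{(1)}\ge(n/16)^{1/3}$. As $n\to\infty$,
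\begin{equation}
\rho_n^{(1)}=(1+o(1))\left(\frac n{16}\right)^{1/3}.
\end{equation}
\item Let $\vv 1$ be the all-ones vector, put $\sigma=(12n)^{1/6}$, and take
\begin{equation}\label{eq:example}
\HH=\mathbb I_n+\frac{\sigma-1}n\vv 1\vv 1^{\mathsf T},\qquad\alpha_1=\frac1{(\log n)^2},\qquad\alpha_2=\frac{\alpha_1}{\sigma^2}.
\end{equation}
At $A=\sqrt{2\log n}$, this channel has $M/C=(1+o(1))(4n/9)^{1/3}$. Yet for each sufficiently large $n$,
\begin{equation}\label{eq:invisible}
\lim_{A\downarrow0}\frac{C_2}C=1\qquad\text{and}\qquad\lim_{A\to\infty}(C_1-C)=0.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:main}.

\section{Discussion of the Results}

The losses have a common cause. The first-moment constraint favors strong pulses on few LEDs, whereas the second-moment constraint favors a weak signal spread over many LEDs. In the examples, each of these two signals is expensive under the other constraint. With one LED at low SNR there is no such conflict, because on--off keying at the peak is optimal under both constraints \cite{MW}.

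The example \eqref{eq:example} does not rely on sharing a budget between LEDs. Its mutual information is invariant under permutations of the inputs. By concavity, its three capacities are unchanged if each LED separately obeys the constraints of \cite{MW}, with parameters $\alpha_1/n$ and $\alpha_2/n$. Thus, even under per-LED constraints, the absence of a loss in both SNR limits gives no bound on $M/C$ that is uniform in $n$. Our upper bounds are stated for sum constraints only.

The results concern large arrays, and they do not determine $\rho_n$ for any fixed $n$. Ratios of order $n^{1/3}$ also require modest rates: the proof shows that $M/C\ge n^{1/3}/3$ forces $M=O(\log n)$, and in our two extremal families $M$ tends to zero. The loss in the limit of large rates is described by Theorem~\ref{thm:high}. For one photodetector, its worst case amounts to a factor of order $\sqrt n$ in $A^2$.

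\section{Proof of Theorem~\ref{thm:high}}\label{sec:high}

After rotating the output and dropping coordinates that contain only noise, we may assume that $\HH$ is a $d\times n$ matrix of rank $d$. The upper bound below does not use nonnegativity of its entries. Let $\Phi$ be the supremum of the differential entropy $h(\HH\vv T)$ over feasible $\vv T$, and define $\Phi_1,\Phi_2$ with one moment constraint each. Then
\begin{equation}\label{eq:maxent}
C-d\log\frac A{\sqrt{2\pi e}}=\sup_{\vv T\text{ feasible}}h(\HH\vv T+\vv Z/A)\longrightarrow\Phi\qquad(A\to\infty).
\end{equation}
This principle is standard (see, e.g., \cite{Chen}), and we recall the reason. Adding independent noise does not decrease entropy, so the supremum is at least $\Phi$. Conversely, the feasible laws form a weakly compact set. Along a subsequence of near-maximizers, $\HH\vv T+\vv Z/A$ therefore converges in law and in second moment to $\HH\vv T^*$, with $\vv T^*$ feasible. Entropy is upper semicontinuous under such convergence, because relative entropy with respect to a Gaussian law is weakly lower semicontinuous.

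The same argument applies to $C_1$ and $C_2$. Hence $M-C\to\min\{\Phi_1,\Phi_2\}-\Phi$.

\subsection{Lower Bound}

Put $k:=\lfloor n/d\rfloor$ and $\epsilon:=k^{-1/4}$. Give each of $d$ photodetectors its own block of $k$ LEDs with gains $(1,\epsilon,\dots,\epsilon)$, and give any remaining LEDs gain zero. Let $\alpha_1=d/2$ and $\alpha_2=d\epsilon^2/4$.

Independent uniform inputs on $[0,1]$ at the first LED of each block show that $\Phi_1\ge0$. Next, let all LEDs of a block send one common variable, uniform on $[0,\sqrt3\epsilon^3/2]$, independently across blocks. The second moment is $dk\epsilon^6/4=\alpha_2$. Each noiseless output is uniform on an interval of length at least $k\epsilon\cdot\sqrt3\epsilon^3/2=\sqrt3/2$. Thus $\Phi_2\ge d\log(\sqrt3/2)$.

Every feasible input satisfies $\E\|\HH\vv T\|_1\le\sqrt{d\alpha_2}+\epsilon\alpha_1=d\epsilon$. The exponential law maximizes the entropy of a nonnegative variable of given mean, so $\Phi\le d\log(e\epsilon)$. Since $k\ge n/(2d)$,
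\begin{equation}
\min\{\Phi_1,\Phi_2\}-\Phi\ge\frac d4\log\frac n{2d}-d\log\frac{2e}{\sqrt3}\ge\frac d4\log\frac nd-\frac{4d}3.
\end{equation}

\subsection{Upper Bound}

The next lemma uses a conical version of the minimum-energy decomposition of \cite{LMWW}. See also \cite{Yang} for the high-SNR capacity under a first-moment constraint alone.

\begin{lemma}\label{lem:spread}
If $\vv T\in[0,1]^n$ and $\E\|\vv T\|_1\le\alpha_1$, then there is $\vv T'\in[0,1]^n$ with
\begin{equation}
\E\|\vv T'\|_1\le\alpha_1,\qquad\E\|\vv T'\|_2^2\le\alpha_1^2/d,\qquad h(\HH\vv T')\ge h(\HH\vv T)-d.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $\alpha_1\ge d$, take $\vv T'=\vv T$. Otherwise put $t:=\alpha_1/d<1$. Let $\mathcal P$ be the convex hull of $\vv 0$ and the columns of $\HH$, and let $N(\vv y):=\inf\{s>0:\vv y\in s\mathcal P\}\in[0,\infty]$. Then $N(\HH\vv T)\le\|\vv T\|_1$ and $\int e^{-N(\vv y)/t}\,\mathrm d\vv y=d!\,t^d\vol\mathcal P$. Comparison with the density proportional to $e^{-N/t}$ gives
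\begin{equation}
h(\HH\vv T)\le\log(d!\,t^d\vol\mathcal P)+d.
\end{equation}

Triangulate, without adding vertices, the facets of $\mathcal P$ that do not contain $\vv 0$. Joining the pieces to $\vv 0$ divides $\mathcal P$ into simplices with disjoint interiors. Each is spanned by $\vv 0$ and the columns of a $d\times d$ submatrix $\HH_S$. Summing over these index sets $S$ gives $d!\vol\mathcal P=\sum_S|\det\HH_S|$.

Choose $S$ with probability proportional to $|\det\HH_S|$. Let the entries of $\vv T'$ in $S$ be independent and uniform on $[0,t]$, and let the others be zero. Both moment bounds then hold. Each parallelepiped $\HH_S[0,t]^d$ lies in $\alpha_1$ times its simplex, so these parallelepipeds have disjoint interiors. Hence $\HH\vv T'$ is uniform on a set of volume $d!\,t^d\vol\mathcal P$.
\end{IEEEproof}

Put $c:=(d/n)^{1/4}\le1$. Multiplying an input by $c$ lowers $h(\HH\vv T)$ by $\frac d4\log\frac nd$.

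If $\alpha_1^2\ge\alpha_2\sqrt{nd}$, take any $\vv T$ with $\E\|\vv T\|_2^2\le\alpha_2$. Then $\E\|c\vv T\|_1\le c\sqrt{n\alpha_2}\le\alpha_1$, so $c\vv T$ is feasible. Thus $\Phi_2-\Phi\le\frac d4\log\frac nd$.

If $\alpha_1^2<\alpha_2\sqrt{nd}$, the input of Lemma~\ref{lem:spread} satisfies $\E\|c\vv T'\|_2^2\le c^2\alpha_1^2/d\le\alpha_2$. Thus $\Phi_1-\Phi\le\frac d4\log\frac nd+d$. This completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We need two estimates. The first is a uniform version of the rare-pulse lower bound of \cite{LMW,Li}.

\begin{lemma}\label{lem:ook}
Let $L>0$ and $0\le u\le L$, and let $B$ be Bernoulli with mean $p=e^{-L}$. Then
\begin{equation}
I(B;\sqrt{2u}\,B+Z)\ge\theta(L)\,pu,\qquad\theta(L):=1-\frac1{\sqrt{\pi L}}-\frac{\log2}L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a fixed input, mutual information in Gaussian noise is concave in the SNR \cite{GSV}. It therefore suffices to treat $u=L$. Given $B=1$, the log-likelihood ratio $\Lambda$ is Gaussian with mean $L$ and variance $2L$. Dropping the nonnegative divergence that belongs to $B=0$, we bound the mutual information from below by
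\begin{equation}
p\,\E\big[-\log(p+(1-p)e^{-\Lambda})\big]\ge p\big(\E\min\{L,\Lambda\}-\log2\big)=p\big(L-\sqrt{L/\pi}-\log2\big).
\end{equation}
\end{IEEEproof}

The second estimate comes from quantizing the input. Its scalar case recovers the low-power converse of Li \cite{Li}, which was proved by duality.

\begin{lemma}\label{lem:quant}
Let $\tau,L>0$. Write a bounded nonnegative input as $\vv X=\tau\vv Q+\vv W$, where $Q_i=\lfloor X_i/\tau\rfloor$. Then
\begin{equation}\label{eq:quant}
\II(\vv X)\le\II(\vv W)+L\,\E\|\vv Q\|_1+\frac n{e^L-1}.
\end{equation}
In particular, every bounded scalar $S\ge0$ satisfies
\begin{equation}\label{eq:scalar}
I(S;S+Z)\le\E\phi_L(S)+\frac1{e^L-1},\qquad\phi_L(s):=\tfrac12\min\{s^2,s\sqrt{2L}\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The chain rule gives $\II(\vv X)\le H(\vv Q)+h(\HH\vv W+\vv Z\mid\vv Q)-h(\vv Z)\le H(\vv Q)+\II(\vv W)$. Comparison with independent geometric laws $(1-e^{-L})e^{-Lq}$ gives $H(\vv Q)\le L\,\E\|\vv Q\|_1-n\log(1-e^{-L})$. This implies \eqref{eq:quant}. For \eqref{eq:scalar}, take $\tau=\sqrt{2L}$, apply \eqref{eq:gauss} to $W$, and note that $W^2+\tau^2Q\le\min\{S^2,\tau S\}$.
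\end{IEEEproof}

\subsection{Lower Bounds}

\emph{The crosstalk channel.} Consider \eqref{eq:example} with $A=\sqrt{2\log n}$. Put $\delta:=1/\log n$, so that $a=2\delta/A$ and $b=2\delta/\sigma^2$. We have $\HH\vv 1=\sigma\vv 1$ and
\begin{equation}
\HH^{\mathsf T}\HH=\mathbb I_n+\epsilon^2\vv 1\vv 1^{\mathsf T},\qquad\epsilon:=\sqrt{(\sigma^2-1)/n}.
\end{equation}
Since $\HH^{\mathsf T}\vv Y$ is a sufficient statistic, mutual information depends on $\HH$ only through $\HH^{\mathsf T}\HH$. We may thus replace $\vv Y$ by the pair
\begin{equation}
\vv Y'=\vv X+\vv Z',\qquad Y''=\epsilon\|\vv X\|_1+Z'',
\end{equation}
with independent standard Gaussian noises.

For $C_1$, switch the LEDs independently to level $A$ with probability $p=a/(nA)=\delta/(n\log n)$, and use only $\vv Y'$. Lemma~\ref{lem:ook} with $u=\log n$ gives $C_1\ge(1-o(1))\delta$. For $C_2$, send $\vv 1/(\sigma\sqrt n)$ with probability $2\delta$ and $\vv 0$ otherwise. The second moment is $b$, and Lemma~\ref{lem:ook} with $u=1/2$ gives $C_2\ge(1-o(1))\delta$.

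The two outputs are conditionally independent given $\vv X$, so $\II(\vv X)\le I(\vv X;\vv Y')+I(\vv X;Y'')$. Bound the first term by \eqref{eq:gauss}. Bound the second by \eqref{eq:scalar} with $L=\frac13\log n+2\log\log n$. Using $\sigma^3=2\sqrt{3n}$, we obtain
\begin{equation}
C\le\frac b2+\epsilon a\sqrt{\frac L2}+\frac1{e^L-1}
=(1+o(1))\left(\frac\delta{\sigma^2}+\frac{\sigma\delta}{\sqrt{3n}}\right)=(3+o(1))\frac\delta{\sigma^2}.
\end{equation}
Hence $M/C\ge(1-o(1))\sigma^2/3=(1-o(1))(4n/9)^{1/3}$.

We next check \eqref{eq:invisible}, using the inputs of \cite{MW}. Let $\vv T\in[0,1]^n$ satisfy the second-moment constraint, and put $q_i:=\E T_i^2\le\E T_i$. The largest singular value of $\HH$ is $\sigma$, so
\begin{equation}
\Var(\HH\vv T)\le\sigma^2\sum_iq_i(1-q_i)\le\sigma^2\alpha_2(1-\alpha_2/n).
\end{equation}
Equality holds when all LEDs are switched on together with probability $\alpha_2/n$. This input is feasible, so $V=V_2$, and Proposition~\ref{prop:low} gives the first limit.

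For the second limit, note that $h(\HH\vv T)=h(\vv T)+\log\sigma$. Thus $\Phi_1$ is attained by independent truncated exponential variables of mean $\alpha_1/n$. Their second moments sum to $(2+o(1))\alpha_1^2/n$, which is below $\alpha_2$ for large $n$. Hence $\Phi=\Phi_1$, and \eqref{eq:maxent} applies.

\emph{One photodetector.} Fix $n\ge2$ and now put $\epsilon:=(2/n)^{1/3}\le1$. Let $\HH=\vv g^{\mathsf T}=(1,\epsilon,\dots,\epsilon)$, so that $\|\vv g\|_2^2\ge n\epsilon^2=2/\epsilon$. For large $L$ set
\begin{equation}
p=e^{-L},\qquad A=\sqrt{2L},\qquad a=pA,\qquad b=\epsilon pL.
\end{equation}
Sending $(A,0,\dots,0)^{\mathsf T}$ with probability $p$ and $\vv 0$ otherwise satisfies \eqref{eq:first}. Sending $A\vv g/\|\vv g\|_2^2$ instead satisfies \eqref{eq:second}. Both pulses obey \eqref{eq:peak} and produce the noiseless output $A$. Lemma~\ref{lem:ook} gives $M\ge\theta(L)pL$.

For $x,w\ge0$ and $s=x+w$ we have
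\begin{equation}
\min\{s^2,As\}\le\tfrac43(x^2+Aw).
\end{equation}
Indeed, if $s\le A$, then $x^2+Aw\ge x^2-sx+s^2\ge\frac34s^2$. If $s>A$, then $x^2+Aw\ge As-A^2/4\ge\frac34As$. Apply this in \eqref{eq:scalar} with $x=X_1$ and $w=\epsilon\sum_{i\ge2}X_i$:
\begin{equation}
C\le\tfrac23(b+\epsilon Aa)+\frac p{1-p}=2\epsilon pL+\frac p{1-p}.
\end{equation}
Letting $L\to\infty$ gives $\rho_n^{(1)}\ge1/(2\epsilon)=(n/16)^{1/3}$.

\subsection{Upper Bound for All Channels}\label{sec:upper}

Take any sequence of channels and parameters with $n\to\infty$, and put $R:=M/C$. Both constants in the theorem exceed $1/3$, so we may assume
\begin{equation}\label{eq:R}
R\ge n^{1/3}/3.
\end{equation}
All statements below hold for large $n$ along this sequence. We write $f\ale g$ for $f\le(1+o(1))g$.

\emph{Step 1: A supporting plane.} For fixed $\HH$ and $A$, capacity is concave and nondecreasing in the budgets $(a,b)$. There are therefore $\lambda,\mu\ge0$ such that every $\vv X\in[0,A]^n$ satisfies
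\begin{equation}\label{eq:plane}
\II(\vv X)\le C+\lambda(\E\|\vv X\|_1-a)+\mu(\E\|\vv X\|_2^2-b).
\end{equation}
Taking $\vv X=\vv 0$, and then using the inequality of arithmetic and geometric means, gives
\begin{equation}\label{eq:amgm}
\lambda a+\mu b\le C,\qquad(\lambda a)^2\mu b\le\tfrac4{27}C^3.
\end{equation}
Under \eqref{eq:first} we have $\E\|\vv X\|_2^2\le aA$, and under \eqref{eq:second} we have $\E\|\vv X\|_1\le\sqrt{nb}$. So \eqref{eq:plane} gives
\begin{equation}\label{eq:crude}
M\le C+\mu(aA-b),\qquad M\le C+\lambda(\sqrt{nb}-a).
\end{equation}
Since $M>C$, both multipliers and both parentheses are positive. Inserting $\mu\le C/b$ and $\lambda\le C/a$ yields $R\le\alpha_1/\alpha_2$ and $R\le\sqrt{n\alpha_2}/\alpha_1$. Hence $R^3\le n/\alpha_1$, and by \eqref{eq:R},
\begin{equation}\label{eq:alphas}
\alpha_1\le27,\qquad\alpha_2\le\alpha_1/R\le1.
\end{equation}

\emph{Step 2: A lower bound on $\mu$.} Let $\vv X$ satisfy \eqref{eq:peak} and \eqref{eq:first}. Apply Lemma~\ref{lem:quant} with
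\begin{equation}
L:=\log\left(1+\frac{n\log n}M\right),\qquad\tau:=\sqrt{L/\mu}.
\end{equation}
The remainder obeys $0\le W_i\le\min\{X_i,\tau\}$, so \eqref{eq:plane} gives $\II(\vv W)\le C+\mu\tau\E\|\vv W\|_1$. Since $L=\mu\tau^2$ and $\|\vv W\|_1+\tau\|\vv Q\|_1=\|\vv X\|_1$, it follows that
\begin{equation}
M\le C_1\le C+a\sqrt{\mu L}+\frac M{\log n}.
\end{equation}
Thus $M^2\ale a^2\mu L$.

By \eqref{eq:crude} we also have $M^2\ale\lambda^2nb$. Multiplying these two bounds and using \eqref{eq:amgm} and \eqref{eq:R} gives $M\ale4L$. If $M\ge1$, then $L\le2\log n$. So in all cases $M=O(\log n)$. Together with \eqref{eq:R}, this shows that
\begin{equation}\label{eq:small}
K:=\log\frac1C\ge\left(\tfrac13-o(1)\right)\log n,\qquad n^{1/4}C=o(\min\{M,1\}).
\end{equation}
Moreover,
\begin{equation}
L\le\log\left(1+\frac{3n^{2/3}\log n}C\right)\le K+\left(\tfrac23+o(1)\right)\log n\ale3K.
\end{equation}
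We conclude that
\begin{equation}\label{eq:mu}
M^2\ale3Ka^2\mu.
\end{equation}

\emph{Step 3: A lower bound on $\lambda$.} Let $\vv x\in[0,A]^n$ satisfy $u:=\frac12\|\HH\vv x\|_2^2\le K$. Send $\vv x$ with probability $p=\min\{n^{-1/4},e^{-u}\}$ and $\vv 0$ otherwise. Since $\theta$ is increasing, Lemma~\ref{lem:ook} and \eqref{eq:plane} give
\begin{equation}
\theta(\tfrac14\log n)\,u\le C/p+\lambda\|\vv x\|_1+\mu\|\vv x\|_2^2.
\end{equation}
If $u\le\frac14\log n$, then $C/p=n^{1/4}C$. Otherwise $C/p=e^{u-K}\le1\le4u/\log n$. Therefore, uniformly over all such $\vv x$,
\begin{equation}\label{eq:pulse}
u\ale n^{1/4}C+\lambda\|\vv x\|_1+\mu\|\vv x\|_2^2.
\end{equation}

Let $\sigma$ denote the largest singular value of $\HH$. Because $\HH$ is nonnegative, there is a nonnegative unit vector $\vv v$ with $\|\HH\vv v\|_2=\sigma$. By \eqref{eq:gauss}, $M\le\sigma^2b/2$. We claim that $\sigma A\ge\sqrt{2K}$. If not, we may apply \eqref{eq:pulse} to $A\vv v$ and multiply by $\alpha_2$. With \eqref{eq:amgm} and \eqref{eq:alphas}, this gives
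\begin{equation}
M\le\frac{\alpha_2\sigma^2A^2}2\ale\alpha_2n^{1/4}C+\lambda a\frac{\alpha_2}{\alpha_1}\sqrt n+\mu b\le C\big(n^{1/4}+3n^{1/6}+1\big),
\end{equation}
which contradicts \eqref{eq:R}.

Consequently, for every $0<u\le K$, the vector $\vv x_u:=\sqrt{2u}\,\vv v/\sigma$ lies in $[0,A]^n$. It satisfies
\begin{equation}\label{eq:beam}
\tfrac12\|\HH\vv x_u\|_2^2=u,\qquad\|\vv x_u\|_2^2\le\frac{ub}M,\qquad\|\vv x_u\|_1\le\sqrt{\frac{nub}M}.
\end{equation}
Apply \eqref{eq:pulse} to $\vv x_K$. The first term on the right is $o(1)$ by \eqref{eq:small}, and the third is at most $K/R$. Hence $K\ale\lambda\sqrt{nKb/M}$, that is,
\begin{equation}\label{eq:lambda}
M\ale\lambda^2nb/K.
\end{equation}
Multiplying \eqref{eq:mu} and \eqref{eq:lambda} gives
\begin{equation}
M^3\ale3n(\lambda a)^2\mu b\le\tfrac49nC^3.
\end{equation}
Together with the crosstalk example, this proves parts 1) and 3).

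\subsection{Upper Bound for One Photodetector}

Keep the setting of Section~\ref{sec:upper}, now with $\HH=\vv g^{\mathsf T}$. The constant improves because a convex combination of two pulses of equal received amplitude again has that amplitude.

Apply \eqref{eq:scalar} with $L=K$. Its last term is $C/(1-C)=o(M)$, so
\begin{equation}
M\ale a\sup_{\vv x\in[0,A]^n\setminus\{\vv 0\}}\frac{\phi_K(\vv g^{\mathsf T}\vv x)}{\|\vv x\|_1}.
\end{equation}
Along each ray from the origin the quotient is nondecreasing, and it is constant once $\vv g^{\mathsf T}\vv x\ge\sqrt{2K}$. We can therefore choose $\vv x\in[0,A]^n$ such that
\begin{equation}\label{eq:best}
0<u:=\tfrac12(\vv g^{\mathsf T}\vv x)^2\le K,\qquad\|\vv x\|_2\le\|\vv x\|_1\ale\frac{au}M,
\end{equation}
and such that either $u=K$ or $\|\vv x\|_\infty=A$. In the second case, \eqref{eq:best} and \eqref{eq:alphas} give $M\ale27u$. In both cases $n^{1/4}C=o(u)$ by \eqref{eq:small}.

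For $t\in[0,1]$, the vector $(1-t)\vv x+t\vv x_u$ lies in $[0,A]^n$ and has received amplitude $\sqrt{2u}$. Apply \eqref{eq:pulse} to it and divide by $u$. By \eqref{eq:amgm}, \eqref{eq:beam}, and \eqref{eq:best}, uniformly in $t$,
\begin{equation}
1\ale\frac1R+tF+\left((1-t)\sqrt G+\frac1{\sqrt R}\right)^2,\qquad F:=\lambda\sqrt{\frac{nb}{uM}},\quad G:=\frac{\mu a^2u}{M^2}.
\end{equation}
Use $(y+\eta)^2\le(1+\eta)(y^2+\eta)$ with $\eta=R^{-1/2}\to0$. We obtain a number $c=1+o(1)$, independent of $t$, such that $F':=cF$ and $G':=cG$ satisfy
\begin{equation}
tF'+(1-t)^2G'\ge1\qquad\text{for all }t\in[0,1].
\end{equation}
In particular $F',G'\ge1$. If $F'>2G'$, then $F'^2G'>4$. Otherwise take $t=1-F'/(2G')$ to get $F'-1\ge F'^2/(4G')$. Then
\begin{equation}
F'^2G'\ge\frac{F'^4}{4(F'-1)}\ge\frac{64}{27},
\end{equation}
where the last minimum is attained at $F'=4/3$. In either case, \eqref{eq:amgm} gives
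\begin{equation}
\frac{64}{27}\ale F^2G=\frac{n(\lambda a)^2\mu b}{M^3}\le\frac{4n}{27R^3}.
\end{equation}
Thus $R^3\ale n/16$, which proves part 2).

\end{document}
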